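# What Learning Rates Cannot Do: Temporal Variability and the Limits of Implicit Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Campolongo and Orabona (2021) showed that Implicit Online Mirror Descent has dynamic regret $\mathcal O(\min\{V_T,\sqrt{T(1+\tau)}\})$, where $V_T$ is the temporal variability of the losses and $\tau$ is a known bound on the path-length of the comparators. We determine how much can be gained by choosing its learning rates differently. Our lower bounds hold for every strongly convex regularizer, on every domain of dimension at least two, and for every deterministic learning-rate rule, including non-monotone rules that see the current loss. First, the bound above cannot be improved for any pair of budgets, even on linear losses, where optimistic algorithms can do quadratically better. Second, every rule suffers *linear* dynamic regret on an instance whose temporal variability and path-length are at most a constant times the rule's own static regret. Matching upper bounds give the optimal trade-off between static and dynamic regret, and show that not knowing $\tau$ costs a factor $\Theta(T^{1/4})$. In dimension one, we show that it costs only a constant factor.

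## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ in a convex set $\mathcal V$, observes a convex loss $\ell_t$, and pays $\ell_t(x_t)$. Its *dynamic regret* against comparators $u_{1:T}=(u_1,\dots,u_T)$ is

$$R_T(u_{1:T})\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big).$$

When all comparators equal $u$, this is the *static regret* $R_T(u)$. Two common measures of the difficulty of an instance are the *path-length* and the *temporal variability*,

$$C_T(u_{1:T})\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T\triangleq\sum_{t=2}^T\max_{x\in\mathcal V}|\ell_t(x)-\ell_{t-1}(x)|.$$

Campolongo and Orabona (2021), cited below as [CO21], control both with Implicit Online Mirror Descent (IOMD):

$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal V}\ \eta_t\ell_t(x)+B_\psi(x,x_t).\tag{1}$$

Given a bound $\tau\ge C_T$, their learning rates guarantee $\mathcal O(\min\{1+V_T,\sqrt{T(1+\tau)}\})$. Without one, the guarantee is $\mathcal O((1+C_T)\min\{1+V_T,\sqrt T\})$. To remove the linear dependence on $C_T$ they combine several learners, and they ask whether a single algorithm would suffice. They also point out that full adaptivity appears to call for non-monotone learning rates, which their analysis does not allow.

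There is reason to hope that a good learning-rate rule exists. An infinite learning rate gives the greedy strategy, whose regret is $\mathcal O(1+V_T)$, and for each $C_T$ some constant learning rate gives $\mathcal O(\sqrt{T(1+C_T)})$. A rule would only have to find the right regime from the data. We prove that this is impossible as soon as the domain has two dimensions, whatever the regularizer and however much computation the rule uses.

**Contributions.**

- In Section 4 we construct an adversary against which IOMD pays, in regret, a constant fraction of all the temporal variability that its own movement creates.
- In Section 5 we deduce that the first bound of [CO21] is optimal among all learning-rate rules, jointly in $V_T$ and $\tau$. We then find the best dynamic regret compatible with static regret $S$. Against unrestricted comparators it is of order $V_T$ when $V_T\ll S$, and it jumps to order $T$ when $V_T\gg S$. Consequently, the best rule misses the bound $\min\{1+V_T,\sqrt{T(1+C_T)}\}$ by a factor $\Theta(T^{1/4})$.
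- In Section 6 we give a rule that attains this bound up to a constant in dimension one. Thus IOMD can be made fully adaptive with two experts, but not with three.

## 2 Related work

**Path-length.** Zinkevich (2003) proved the bound $\mathcal O(\sqrt T(1+C_T))$ for gradient descent. Zhang et al. (2018) showed that the minimax rate is $\sqrt{T(1+C_T)}$ and attained it by aggregating logarithmically many learners. The algorithms of Cutkosky (2020) and Jacobsen and Cutkosky (2022) also run several learners. Lu and Hazan (2022) reduce the number of learners at some cost in regret, and prove a limitation of the recursion used in their analysis. These results do not rule out a single, well-tuned mirror descent.

**Temporal Variability.** Besbes et al. (2015) studied this measure under noisy feedback, and Jadbabaie et al. (2015) combined it with the path-length. Campolongo and Orabona (2020) connected it to implicit updates. Later work extends the upper bounds to function predictions (Zattoni Scroccaro et al., 2022) and to Follow The Regularized Leader (Chen and Orabona, 2023). The lower bounds used in [CO21] treat $V_T$ and $C_T$ one at a time. Since they apply to all algorithms, they cannot separate IOMD from an ensemble.

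**Lower Bounds for Mirror Descent.** The closest result we know is due to Chiang et al. (2012). They show that gradient descent with a fixed learning rate cannot match the static regret of optimistic methods on slowly varying linear losses. Chen and Peng (2020) prove a lower bound for Hedge with a fixed learning rate in games. Orabona and Pál (2018) give counterexamples to one adaptive rule when the Bregman divergence is unbounded. Our bounds cover all rules and regularizers, as well as moving comparators.

**Divergence in Games.** In bilinear zero-sum games, mirror descent cannot decrease its Bregman divergence from an interior equilibrium (Bailey and Piliouras, 2018; Mertikopoulos et al., 2019). Our adversary starts from this idea. We add a feedback term that turns the growth of the divergence into regret, and a potential argument that compares this regret with $V_T$ for arbitrary learning rates.

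## 3 Definitions

We identify the affine hull of $\mathcal V$ with $\mathbb R^d$, so $d$ is the dimension of the domain. Norms are Euclidean, and $\mathbb B(a)$ is the closed ball of radius $a$ around the origin. The set $\mathcal V$ is compact and convex. After translating and rescaling, it has diameter at most $1$ and contains $\mathbb B(2r)$ for some $r\in(0,1/4]$. Losses are convex and $1$-Lipschitz, so each round contributes at most $1$ to the regret.

The regularizer $\psi$ is continuously differentiable near $\mathcal V$ and $1$-strongly convex on $\mathcal V$. Its Bregman divergence $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ satisfies

$$\tfrac12\|x-y\|^2\le B_\psi(x,y)\le\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle,\tag{2}$$

$$B_\psi(x,z)=B_\psi(x,y)+B_\psi(y,z)+\langle\nabla\psi(y)-\nabla\psi(z),x-y\rangle.\tag{3}$$

Let $\gamma\ge1$ bound $\|\nabla\psi(x)-\nabla\psi(y)\|$ on $\mathcal V$. This is the Lipschitz condition on the divergence in [CO21]. Our lower bounds depend only on a bound $\Gamma\in[1,\gamma]$ for the same quantity on $\mathbb B(2r)$. We do not assume that $\nabla\psi$ is Lipschitz.

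A *rule* fixes $x_1$ and chooses each $\eta_t\in[0,\infty]$ as an arbitrary function of $\ell_1,\dots,\ell_t$. It may know $T$ and any budgets on $V_T$ and $C_T$. For $\eta_t=\infty$, the update (1) returns the minimizer of $\ell_t$ with the smallest $B_\psi(\cdot,x_t)$.

## 4 A spiral adversary and its guarantees

The adversary keeps a center $u_t$ and plays a gradient almost tangent to the sphere around $u_t$ through $x_t$. A second comparator, displaced from the center against the tangent, gains a constant in every round. To make this comparator move, or the losses vary, the learner must turn the tangent. Turning raises the *energy* $B_\psi(u_t,x_t)$, and the adversary charges for excess energy by tilting the gradient.

Set

$$h=\frac{r^2}{10},\qquad \rho=\frac h\Gamma\le\frac1{160},\qquad K=\frac{72\,\Gamma}{\rho^5}.$$

Given $\delta\in(0,1/K]$, let $\varepsilon=2\delta/\rho\le\rho/9$ and define the tilt

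$$b(E)=\varepsilon+\frac{\big(\min\{E,5h\}-3h\big)_+}{9\Gamma}.$$

This function is non-decreasing and $\frac1{9\Gamma}$-Lipschitz, with values in $[\varepsilon,\rho/3]$.

> **Algorithm 1: Spiral adversary**
>
> For $t=1,2,\dots$
>
> 1. Observe $x_t$.
> 2. If $t=1$ or $E_{t-1}<2h$, *reset*: pick $u_t\in\mathbb B(r)$ with $\|x_t-u_t\|\ge r$. Otherwise keep $u_t=u_{t-1}$.
> 3. Set $E_t=B_\psi(u_t,x_t)$, $b_t=b(E_t)$ and $n_t=(x_t-u_t)/\|x_t-u_t\|$.
> 4. Pick a unit vector $q_t\perp n_t$, with $\|q_t-q_{t-1}\|\le\|n_t-n_{t-1}\|$ if $t>1$.
> 5. Play $\ell_t(x)=\frac12\langle q_t+b_tn_t,x\rangle$ and set $w_t=u_t-rq_t\in\mathcal V$.

Step 4 is where we need $d\ge2$. To carry it out, apply to $q_{t-1}$ a planar rotation that takes $n_{t-1}$ to $n_t$ in a plane containing both. This rotation moves every unit vector by at most $\|n_t-n_{t-1}\|$. Lemma 4.1 below shows that $x_t\ne u_t$, so Step 3 is well defined.

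**Theorem 4.1.** *Let $d\ge2$ and $\delta\in(0,1/K]$. Run IOMD against Algorithm 1 with any learning rates in $[0,\infty]$. For every $T\ge1$, writing $R=R_T(u_{1:T})$:*

*(a) $\delta\le\ell_t(x_t)-\ell_t(u_t)\le1$ and $\ell_t(u_t)-\ell_t(w_t)=r/2$ for all $t$;*

*(b) $V_T\le KR$;*

*(c) the sequence $u_{1:T}$ changes value at most $K\delta R$ times;*

*(d) if $u_{1:T}$ is constant, then $C_T(w_{1:T})\le KR$.*

Call round $t$ *outer* if $E_t\ge5h=r^2/2$, and *inner* otherwise. By (2), every reset round is outer. Write

$$\theta_t=\nabla\psi(x_t)-\nabla\psi(u_t),\qquad \sigma_t=\eta_t/2,\qquad \phi_t=\|n_{t+1}-n_t\|.$$

In an inner round, (2) gives $\|x_t-u_t\|<r$. Hence $x_t$ lies in the interior of $\mathbb B(2r)$ and $\|\theta_t\|\le\Gamma$.

We first show that no learning rate brings the iterate close to the center.

**Lemma 4.1.** *If round $t+1$ is inner, then $u_{t+1}=u_t$, $\sigma_t$ is finite, and*

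$$\sigma_t=\langle\theta_t-\theta_{t+1},q_t\rangle,\tag{4}$$

$$E_{t+1}\ge E_t+\tfrac12\|x_{t+1}-x_t\|^2-\sigma_tb_t,\tag{5}$$

$$E_{t+1}\ge\min\{E_t,5h\}-h.\tag{6}$$

*Moreover, $E_t\ge h$ and $\|x_t-u_t\|\ge\rho$ in every round.*

*Proof.* An inner round is not a reset, so $u_{t+1}=u_t$. The point $x_{t+1}$ is interior to $\mathcal V$, so it does not minimize the nonzero linear function $\ell_t$. Therefore $\eta_t<\infty$, and the optimality condition of (1) reads

$$\theta_t-\theta_{t+1}=\sigma_t(q_t+b_tn_t).$$

Taking the inner product with $q_t$ gives (4). Applying (3) to $(u_t,x_t,x_{t+1})$ gives

$$E_{t+1}=E_t+B_\psi(x_t,x_{t+1})-\sigma_tb_t\|x_t-u_t\|,$$

which implies (5).

For (6), let $v=u_t+r\theta_t/\|\theta_t\|\in\mathbb B(2r)$. By (3) and (2),

$$0\le B_\psi(v,x_t)=B_\psi(v,u_t)+E_t-r\|\theta_t\|\le\Gamma r+E_t-r\|\theta_t\|.$$

So $\|\theta_t\|\le E_t/r+\Gamma$, and (4) gives $\sigma_t\le E_t/r+2\Gamma$. Put $\bar E=\min\{E_t,5h\}$. Since $b_t\le\rho/3\le r$ and $\bar E/r\le\Gamma$, inequality (5) yields

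$$E_{t+1}\ge\Big(1-\frac{b_t}r\Big)E_t-2\Gamma b_t\ge\Big(1-\frac{b_t}r\Big)\bar E-2\Gamma b_t\ge\bar E-3\Gamma b_t\ge\bar E-h.$$

Outer rounds clearly have energy at least $h$. If round $t+1$ is inner, then no reset occurred, so $E_t\ge2h$ and (6) gives $E_{t+1}\ge h$. Finally, either $\|x_t-u_t\|>r\ge\rho$, or $x_t\in\mathbb B(2r)$ and (2) gives $h\le E_t\le\Gamma\|x_t-u_t\|$. ∎

The next lemma is the main step. It says that the accumulated tilt pays both for turning the tangent and for forcing a reset.

**Lemma 4.2.** *Let $s,\dots,e$ be a maximal run of consecutive inner rounds in $\{1,\dots,T\}$. Then*

$$\sum_{t=s}^{e-1}\phi_t+\frac\rho\varepsilon\,\mathbb 1\{E_e<2h\}\le13+\frac{18\Gamma}{\rho^2}\sum_{t=s}^eb_t.$$

*Proof.* Let $Q=\sum_{t=s}^{e-1}\phi_t$, and consider the potential

$$\Phi(E)=\int_E^{5h}\frac{dy}{b(y)}.$$

Fix $s\le t<e$. Both $x_t$ and $x_{t+1}$ lie in $\mathbb B(2r)$, so (4) gives $\sigma_t\le\Gamma$. By (5) the energy drops by at most $\Gamma b_t$, and hence $b_{t+1}\ge\frac89b_t\ge b_t/2$. The center does not change and $\|x_t-u_t\|\ge\rho$, so $\phi_t\le2\|x_{t+1}-x_t\|/\rho$.

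Because $b$ is non-decreasing, the first inequality below holds for either sign of $E_{t+1}-E_t$. The second follows from (5) and the two bounds just obtained:

$$\Phi(E_t)-\Phi(E_{t+1})\ge\frac{E_{t+1}-E_t}{b_{t+1}}\ge\frac{\rho^2\phi_t^2}{8b_{t+1}}-2\sigma_t.\tag{7}$$

We now eliminate the learning rates. By (4) and summation by parts,

$$\sum_{t=s}^{e-1}\sigma_t=\langle\theta_s,q_s\rangle-\langle\theta_e,q_e\rangle+\sum_{t=s}^{e-1}\langle\theta_{t+1},q_{t+1}-q_t\rangle\le\Gamma(2+Q).\tag{8}$$

Round $1$ is outer, so $s\ge2$ and round $s-1$ is outer. Thus $E_s\ge4h$ by (6). On $[4h,5h]$ we have $b\ge h/(9\Gamma)$, so $\Phi(E_s)\le9\Gamma$. On $[2h,3h]$ we have $b=\varepsilon$, so $\Phi(E_e)\ge\frac h\varepsilon\mathbb 1\{E_e<2h\}$. Summing (7), inserting (8) and dividing by $\Gamma$, we obtain

$$\sum_{t=s}^{e-1}\frac{\rho^2\phi_t^2}{8\Gamma b_{t+1}}+\frac\rho\varepsilon\,\mathbb 1\{E_e<2h\}\le13+2Q.$$

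By the inequality of arithmetic and geometric means,

$$\frac{\rho^2\phi_t^2}{8\Gamma b_{t+1}}\ge3\phi_t-\frac{18\Gamma}{\rho^2}b_{t+1}.$$

Substituting this and subtracting $2Q$ proves the lemma. ∎

*Proof of Theorem 4.1.* We have $\ell_t(x_t)-\ell_t(u_t)=\frac12b_t\|x_t-u_t\|$, which lies between $\rho b_t/2\ge\delta$ and $1$. The identity for $w_t$ follows from $q_t\perp n_t$. This proves (a), and also shows that

$$A\triangleq\sum_{t=1}^Tb_t\le\frac{2R}\rho.$$

Let $N$ be the number of outer rounds and $J$ the number of resets in rounds $2,\dots,T$. Each maximal inner run is preceded by an outer round, so there are at most $N$ runs. At most $2N$ pairs $(t,t+1)$ lie outside the runs, and each has $\phi_t\le2$. Each of the $J$ resets directly follows a run with $E_e<2h$. Summing Lemma 4.2 over the runs gives

$$\sum_{t=1}^{T-1}\phi_t+\frac\rho\varepsilon J\le17N+\frac{18\Gamma}{\rho^2}\sum_{t\text{ inner}}b_t.$$

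An outer round has $b_t\ge2\rho/9$, so $18\Gamma b_t/\rho^2\ge4/\rho\ge17$. Therefore

$$\sum_{t=1}^{T-1}\phi_t+\frac\rho\varepsilon J\le\frac{18\Gamma}{\rho^2}A\le\frac{36\Gamma}{\rho^3}R.\tag{9}$$

Since $\varepsilon=2\delta/\rho$, this gives $J\le K\delta R$, which is (c). If the center is constant, then $C_T(w_{1:T})\le r\sum_t\phi_t$, which gives (d). Finally, $\|x\|\le1$ on $\mathcal V$, so

$$V_T\le\frac12\sum_{t=1}^{T-1}(\phi_t+b_t+b_{t+1})\le\Big(\frac{18\Gamma}{\rho^3}+\frac2\rho\Big)R\le KR.\qquad∎$$

**Remark.** The losses are linear, so the theorem also covers ordinary Online Mirror Descent. The proof uses (1) only when the new iterate lies in the interior of $\mathbb B(2r)$, so the learner may also jump freely to any point outside it. Choosing a ball that avoids $x_1$ therefore covers restarts from $x_1$.

## 5 The limits of implicit updates

A rule is deterministic, so its interaction with Algorithm 1 produces a fixed sequence of losses. We begin with the case in which both budgets are known.

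**Theorem 5.1.** *Let $d\ge2$, $1\le V\le T$ and $\tau\ge0$. For every rule there are linear losses with $V_T\le V$ and comparators with $C_T\le\tau$ such that*

$$R_T(u_{1:T})\ge\frac r{2K}\min\big\{V,\sqrt{T(1+\tau)}\big\}.$$

*Proof.* Denote the minimum by $M$. If $M<4K$, take a unit vector $g$ with $\langle g,x_1\rangle\ge0$. Play $\ell_1=\langle g,\cdot\rangle$ and then zero losses. The variability is at most $1$, and the regret against $-2rg$ is at least $2r\ge rM/(2K)$.

Otherwise, let $G=M/(4K)\ge1$ and run Algorithm 1 with $\delta=G/T\le1/K$. By Theorem 4.1(a), there is a first round $t\le T$ in which the regret against the centers reaches $G$, and at that point it is at most $2G$. Afterwards, play zero losses and freeze the comparator.

By (b), $V_T\le2KG+1\le M\le V$. By (c), the comparator changes at most $2KG^2/T\le(1+\tau)/2$ times. An integer that is at most $(1+\tau)/2$ is at most $\tau$, and each change has length at most $1$. Hence $C_T\le\tau$, while the regret is at least $G\ge rM/(2K)$. ∎

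**Remark.** Theorem 5.1 matches the first bound of [CO21, Theorem 5.1] for every pair of budgets. The obstruction lies in the update, since other algorithms do better on the same class of losses. For linear losses with gradients $g_t$, optimistic mirror descent tuned for $\tau$ has regret

$$\mathcal O\Big(\sqrt{(1+\tau)\big(1+\textstyle\sum_t\|g_t-g_{t-1}\|^2\big)}\Big)$$

(Jadbabaie et al., 2015), and the sum is at most $V_T/r$. For $\tau=0$ and $V\le\sqrt T$, optimism thus achieves $\mathcal O(\sqrt V)$, whereas every tuning of IOMD suffers $\Omega(V)$.

We now turn to rules that must handle several comparators at once.

**Theorem 5.2.** *Let $d\ge2$. For every $T$ and every rule there are linear losses, a point $u\in\mathcal V$ and comparators $w_{1:T}$ such that*

$$\max\{V_T,\ C_T(w_{1:T})\}\le K\,R_T(u)\qquad\text{and}\qquad R_T(w_{1:T})=R_T(u)+\frac{rT}2\ge\frac{rT}2.$$

*Proof.* Apply Theorem 4.1 with $\delta=1/(2KT)$. Since $R\le T$, part (c) shows that the center never changes. The claims follow from (a), (b) and (d). ∎

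In particular, sublinear static regret forces linear dynamic regret on instances where $V_T$ and $C_T$ are *both* sublinear. So no rule guarantees even $o(T)$ regret against all comparators of path-length $o(T)$.

These two theorems determine the best possible trade-off. Consider the rules whose static regret is at most $S$ on all loss sequences. Let $\mathfrak R(S,V,\tau)$ be the infimum, over these rules, of the worst-case dynamic regret subject to $V_T\le V$ and $C_T\le\tau$. We write $\asymp$ for equality up to factors polynomial in $\gamma/r$. The next two results are proved in Appendix A.

**Theorem 5.3.** *Let $d\ge2$ and $L=\max\{K,8\gamma\}$. For $S\ge L\sqrt T$, $1\le V\le T$ and $0\le\tau\le T$,*

$$\mathfrak R(S,V,\tau)\asymp\begin{cases}\min\big\{V,\ \sqrt{T(1+\tau)}\big\},& V\le S/L,\\[6pt] \min\Big\{T,\ \sqrt{T(1+\tau)}+\dfrac{T(1+\tau)}S\Big\},& V\ge LS.\end{cases}$$

**Theorem 5.4.** *Let $d\ge2$, and let $P_T$ be the infimum of the numbers $P$ for which some rule guarantees*

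$$R_T(u_{1:T})\le P\min\big\{1+V_T,\sqrt{T(1+C_T)}\big\}$$

*for all losses and comparators. Then $P_T\asymp T^{1/4}$.*

**Discussion.** Taking $\tau=T$ allows every comparator. The optimal regret is then of order $V$ for $V\le S/L$, and of order $T$ for $V\ge LS$. In other words, the largest variability that IOMD can tolerate is, up to constants, the static regret it is willing to pay.

Taking $S$ of order $\sqrt T$ gives regret of order $\min\{T,(1+\tau)\sqrt T\}$, already on losses with $V_T=\mathcal O(\sqrt T)$. Hence no rule that retains optimal static regret can improve the linear dependence on $C_T$ in the second bound of [CO21].

All the upper bounds in Theorems 5.3 and 5.4 use non-increasing learning rates with at most two values. For these guarantees, non-monotone learning rates improve at most the constants.

### 5.1 Applications

**Learning with Expert Advice.** [CO21] run IOMD with the negative entropy on the clipped simplex $\{x\in\Delta_N:x_i\ge\alpha/N\}$. Let $N\ge3$ and $0<\alpha\le1/2$, and start from the uniform distribution. Split the experts into three groups of size at most $N/2$, and use losses that are constant on each group.

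By uniqueness and symmetry of the update, the iterates remain constant on each group. For such vectors, the KL divergence and the $\ell_1$ distance equal those between the group masses. The masses therefore follow entropic IOMD on a triangle containing $\{p\in\Delta_3:p_j\ge1/4\}$.

After rescaling, $r$ and $\Gamma$ are absolute constants for this triangle. Moving the losses into $[0,1]$, changing norms, and measuring $V_T$ on the full simplex also cost only absolute factors. Hence Theorems 5.1 and 5.2, and the lower bound $\Omega(T^{1/4})$, hold with constants independent of $N$ and $\alpha$.

**The Restricted Setting.** [CO21] observe that the greedy strategy can have linear static regret. This defect is shared by every rule with a comparable guarantee. Suppose that a rule has regret $\mathcal O(T^{1-a}(1+V_T)^a)$ against the per-round minimizers, for a fixed $a\in(0,1]$ and all loss sequences. On the sequence of Theorem 5.2 this regret is at least $rT/2$. It follows that $V_T=\Omega(T)$ on that sequence, and so the static regret is $\Omega(T)$. This applies to the greedy rate ($a=1$) and to the rate of Besbes et al. (2015) ($a=1/3$) when $V_T$ is unknown.

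## 6 Adapting in one dimension

The spiral needs a tangent direction. Without one, the conclusion of Theorem 5.4 fails.

**Theorem 6.1.** *Let $d=1$. For every regularizer and every $T$ there is a rule such that, for all losses and comparators,*

$$R_T(u_{1:T})\le c\,\min\big\{1+V_T,\sqrt{T(1+C_T)}\big\},$$

*where $c$ is an absolute constant.*

On a line, the learning rate can place $x_{t+1}$ anywhere between $x_t$ and the nearest minimizer of $\ell_t$. This lets IOMD follow another learner, at a cost equal to that learner's movement. The difficulty is that the greedy strategy can move far even when $V_T$ is small. In Appendix B we replace it with a partially greedy learner whose moves can be followed for free.

**Discussion.** The rule uses the current loss and simulates an ensemble in order to choose $\eta_t$, so it saves no computation. It shows that $d\ge2$ is exactly the condition under which adaptation is impossible.

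## 7 Conclusion

We have characterized what learning rates can achieve for implicit mirror descent in terms of temporal variability and path-length. With a known path-length, the tuning of [CO21] is already optimal in every dimension above one. With an unknown path-length, their question has a negative answer for IOMD in those dimensions, by a factor $\Theta(T^{1/4})$, and a positive answer on the line.

Two cases remain outside our results. The constants are polynomial in $\Gamma/r$, so we do not exclude gains from regularizers whose conditioning grows polynomially with $T$. Also, Theorem 4.1 applies to randomized learning rates only because the adversary observes $x_t$. It gives no lower bound for randomized rules against an oblivious adversary.

## A The optimal trade-off

For a constant learning rate $\eta$ and any starting point, [CO21, Lemma 5.1] gives

$$R_T(u_{1:T})\le\frac{D^2+\gamma C_T}\eta+\sum_{t=1}^T\Big(\ell_t(x_t)-\ell_t(x_{t+1})-\frac{B_\psi(x_{t+1},x_t)}\eta\Big),$$

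where $D^2=\max_{x,y\in\mathcal V}B_\psi(x,y)$. By (2) and the Lipschitz assumption, $D^2\le\gamma$ and each summand is at most $\eta/2$. Hence

$$R_T(u_{1:T})\le\frac{\gamma(1+C_T)}\eta+\frac{\eta T}2.\tag{10}$$

Define the *threshold rule* $(H,\eta)$ by $\eta_t=\infty$ while $V_t\le H$, and $\eta_t=\eta$ afterwards.

**Lemma A.1.** *The threshold rule has regret at most $1+2V_T$ if $V_T\le H$. In all cases,*

$$R_T(u_{1:T})\le1+2H+\frac{\gamma(1+C_T)}\eta+\frac{\eta T}2.$$

*Proof.* If $x_t$ minimizes $\ell_{t-1}$, then $\ell_t(x_t)-\ell_t(u_t)\le2\max_x|\ell_t(x)-\ell_{t-1}(x)|$. Summing gives the first claim. If $s$ is the first round with $V_s>H$, then the rounds before $s$ cost at most $1+2H$, and (10) applies to the remaining rounds. ∎

*Proof of Theorem 5.3.* Write $G=\sqrt{T(1+\tau)}$.

*The case $V\le S/L$.* The lower bound is Theorem 5.1. If $V\le G$, use the threshold rule $(V,T^{-1/2})$. Its static regret is always at most $1+2V+(\gamma+\frac12)\sqrt T\le S$, and its dynamic regret is at most $3V$ when $V_T\le V$. If $V>G$, use the constant rate $G/T$. By (10), its regret against every comparator with $C_T\le\tau$, including the static ones, is at most $(\gamma+\frac12)G\le S$.

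*The case $V\ge LS$.* For the upper bound, use the constant rate $\min\{G,S\}/T\ge T^{-1/2}$. By (10), the static regret is at most $\gamma\sqrt T+S/2\le S$. The dynamic regret is at most $2\gamma(G+G^2/S)$, and it never exceeds $T$.

For the lower bound, suppose first that $G\le S$. Then $G\le V$ and $G^2/S\le G$, so Theorem 5.1 suffices. Now suppose that $G>S$, which implies $\tau\ge1$. Take the instance of Theorem 5.2. Since $R_T(u)\le S$, it has $V_T\le KS\le V$. With $\lambda=\min\{1,\tau/(KS)\}$, the comparators $u+\lambda(w_t-u)$ have path-length at most $\tau$. By linearity, the regret against them is

$$R_T(u)+\frac{\lambda rT}2\ge\frac r{4K}\min\Big\{T,\frac{G^2}S\Big\}.$$

As $G^2/S>G$, this is the claimed order. ∎

*Proof of Theorem 5.4.* Suppose that a rule achieves the factor $P$. On the instance of Theorem 5.2 we have $R_T(u)\le P\sqrt T$, so

$$\frac{rT}2\le R_T(w_{1:T})\le P(1+V_T)\le P+KP^2\sqrt T.$$

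Thus $P\ge rT/4$ or $P^2\ge r\sqrt T/(4K)$. Either gives the lower bound.

For the upper bound, use the threshold rule $(T^{3/4},T^{-1/4})$. Since $1+C_T\le T$, Lemma A.1 gives

$$R_T(u_{1:T})\le4T^{3/4}+\gamma T^{1/4}(1+C_T)\le(4+\gamma)T^{1/4}\sqrt{T(1+C_T)}.$$

If $V_T\le T^{3/4}$, the regret is also at most $1+2V_T$. Otherwise it is at most $T\le T^{1/4}V_T$. ∎

## B The one-dimensional rule

Here $[a,b]$ denotes the segment between $a$ and $b$, in either order. In the two lemmas, $\ell$ is convex and $1$-Lipschitz on the interval $\mathcal V$, and $z$ is a minimizer of $\ell$.

The first lemma shows that moves toward a minimizer can be followed for free.

**Lemma B.1.** *Let $m'\in[m,z]$, and let $x'$ be the point of $[x,z]$ nearest to $m'$. Then*

$$\ell(x)-\ell(m)\le|x-m|-|x'-m'|.$$

*Proof.* By symmetry, assume $x\ge z$.

- If $m\ge x$, the left side is non-positive and $|x'-m'|\le m-x$.
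- If $z\le m<x$, then $x'=m'$, and the claim is the Lipschitz property.
- If $m<z$, then $x'=z$. The right side is at least $x-z\ge\ell(x)-\ell(z)\ge\ell(x)-\ell(m)$. ∎

The second lemma defines the partially greedy step.

**Lemma B.2.** *Let $m=(1-p)y+p\xi$ with $y,\xi\in\mathcal V$ and $p\in[0,1]$. There is $\xi'\in[\xi,z]$ such that $(1-p)y+p\xi'\in[m,z]$ and*

$$\ell(m)-\ell(z)\le(1-p)\big(\ell(y)-\ell(z)\big)+p\big(\ell(\xi)-\ell(\xi')\big).$$

*Proof.* Translate and reflect so that $z=0$, $\ell(0)=0$ and $\xi\ge0$.

- If $y\ge0$, take $\xi'=0$. Then $(1-p)y\in[0,m]$, and the inequality is convexity.
- If $y<0$ and $m\le0$, take $\xi'=\xi$. Since $(1-p)y\le m\le0$, we have $\ell(m)\le\ell((1-p)y)\le(1-p)\ell(y)$.
- If $y<0<m$, then $p>0$. Take $\xi'=\xi-m/p$, so that $0\le\xi'<\xi$ and $(1-p)y+p\xi'=0$. As $m\le\xi$, convexity gives
$$\frac{\ell(m)}m\le\frac{\ell(\xi)}\xi\le\frac{\ell(\xi)-\ell(\xi')}{\xi-\xi'}.$$
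Hence $\ell(m)\le p(\ell(\xi)-\ell(\xi'))$, and the claim follows from $\ell(y)\ge0$. ∎

We also use the guarantee of Smoothed Ader (Zhang et al., 2021). For a known horizon $n$, a domain of diameter at most $1$ and convex $1$-Lipschitz losses, this deterministic online algorithm produces points $y_t$ such that, for all comparators,

$$\sum_{t=1}^n\big(\ell_t(y_t)+|y_{t+1}-y_t|-\ell_t(u_t)\big)\le c_0\sqrt{n(1+C_n)},\tag{11}$$

where $c_0$ is an absolute constant.

*Proof of Theorem 6.1.* Let $z_t$ be the minimizer of $\ell_t$ nearest to $x_t$. Every point of $[x_t,z_t]$ is the outcome of (1) for some learning rate. The endpoints correspond to $0$ and $\infty$. At a point $x$ strictly between them, $\ell_t$ has a nonzero subgradient $g$ with the sign of $x_t-x$, and $\eta_t=(\psi'(x_t)-\psi'(x))/g$ produces $x$. It therefore suffices to specify $x_{t+1}\in[x_t,z_t]$.

Use $\eta_t=\infty$ while $V_t\le\sqrt T$. As in Lemma A.1, these rounds cost at most $1+2\min\{V_T,\sqrt T\}$. If they exhaust the horizon, we are done. Otherwise, let $s$ be the first round with $V_s>\sqrt T$. Start Smoothed Ader on $\ell_s,\dots,\ell_T$, and set $\xi_s=x_s$ and $p_s=0$. In each round $t\ge s$:

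1. Set $m_t=(1-p_t)y_t+p_t\xi_t$. Obtain $\xi_{t+1}$ from Lemma B.2 with $\ell=\ell_t$ and $z=z_t$, and set $m_t'=(1-p_t)y_t+p_t\xi_{t+1}$.
2. Let $x_{t+1}$ be the point of $[x_t,z_t]$ nearest to $m_t'$.
3. Compute
$$\alpha_t=\ell_t(y_t)-\ell_t(z_t)+|y_{t+1}-y_t|\in[0,2],\qquad\beta_t=\ell_t(\xi_t)-\ell_t(\xi_{t+1})\in[0,1].$$
4. Let $p_{t+1}$ be the projection of $p_t-(\beta_t-\alpha_t)/(2\sqrt T)$ onto $[0,1]$.

Step 4 is projected gradient descent with gradients bounded by $2$. Hence $|p_{t+1}-p_t|\le T^{-1/2}$, and the standard bound (Zinkevich, 2003) gives

$$\sum_{t=s}^T\big((1-p_t)\alpha_t+p_t\beta_t\big)\le\min\Big\{\sum_{t=s}^T\alpha_t,\sum_{t=s}^T\beta_t\Big\}+2\sqrt T.$$

Moreover, $|m_{t+1}-m_t'|\le(1-p_t)|y_{t+1}-y_t|+T^{-1/2}$. Together with Lemmas B.1 and B.2, this yields

$$\ell_t(x_t)-\ell_t(z_t)\le(1-p_t)\alpha_t+p_t\beta_t+|x_t-m_t|-|x_{t+1}-m_{t+1}|+T^{-1/2}.$$

Summing over $t$,

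$$\sum_{t=s}^T\big(\ell_t(x_t)-\ell_t(z_t)\big)\le\min\Big\{\sum_{t=s}^T\alpha_t,\sum_{t=s}^T\beta_t\Big\}+3\sqrt T+1.\tag{12}$$

Using the first term of the minimum and (11), the regret of rounds $s,\dots,T$ is at most $c_0\sqrt{T(1+C_T)}+3\sqrt T+1$. For the second term,

$$\sum_{t=s}^T\beta_t=\ell_s(\xi_s)-\ell_T(\xi_{T+1})+\sum_{t=s+1}^T\big(\ell_t(\xi_t)-\ell_{t-1}(\xi_t)\big)\le1+2V_T.$$

Since $\ell_t(z_t)\le\ell_t(u_t)$ and $\sqrt T<V_T$, inequality (12) also bounds the regret of these rounds by $2+5V_T$. Adding the initial greedy rounds completes the proof. ∎
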